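# High-Dimensional Structured Bandits: Minimax Regret for Every Parameter Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structured bandits in which greedy actions are informative about the unknown parameter and regret grows at most like the power $\alpha$ of the estimation error. Li, Chen, Cai and Jordan (2020) bounded the regret of an exploration-free policy for sparse parameters, sub-Gaussian noise and $\alpha\le 2$. We determine the minimax regret, up to constants, for every compact parameter set, every $\alpha>0$ and every horizon. It is an explicit multiscale functional of the parameter set. A deterministic exploration-free policy attains it without knowing the horizon, and needs only finite noise variance. The functional reduces to metric entropy at $\alpha=2$, and its long-run limit for $\alpha>2$ is a majorizing-measure integral. We also show that exploration improves regret by at most a constant factor at each individual parameter.

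## 1 Introduction

A bandit agent learns only from the actions it takes, so it usually buys information by taking actions it believes to be inferior. In pricing or medical treatment this cost can be unacceptable. It can be avoided when all actions share a parameter and the contexts vary enough to reveal it.

Li, Chen, Cai and Jordan (2020) formalized this situation through *uniformly informative* actions. They consider an $s$-sparse parameter in $\mathbb R^d$ and assume that an estimation error $\delta$ costs at most a multiple of $\delta^\alpha$ per round. Apart from an initial term, their main result (Theorem 4.1) bounds the regret of a greedy policy by $s\log d\log T$ for $\alpha=2$, and by $(s\log d)^{\alpha/2}T^{1-\alpha/2}$ for $\alpha<2$.

That analysis adds up worst-case estimation errors over time. The sum can overstate the regret, because one parameter need not be difficult at all times. Finding the true regret requires knowing how much difficulty a single parameter can accumulate across scales.

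In this paper, we answer this question for an arbitrary parameter set $\Theta$. The minimax regret is of order

$$
\Gamma_T(\Theta)=\sup_{\nu}\sum_{b}\nu(b)\sum_{k\ge0}2^{-\alpha k}\min\Big\{T,\ (T\wedge4^k)\log\frac{\nu(B(b,2^{1-k}))}{\nu(B(b,2^{-k}))}\Big\}. \tag{1}
$$

Here $\nu$ ranges over finitely supported probability measures on $\Theta$, and $B(b,\delta)$ is a closed ball.

Our contributions are threefold. First, we prove that an exploration-free policy has regret $O(\Gamma_T)$ at all horizons, and we prove a matching lower bound. No sparsity, convexity or other regularity of $\Theta$ is needed. Second, we evaluate $\Gamma_T$. We obtain sharp sparse rates for all $\alpha$, the minimax regret of logit pricing under any constraint set, and a necessary and sufficient condition for bounded regret when $\alpha>2$. On certain ellipsoids the regret is $(\log T)^{2-\alpha/2}$, while summing fixed-sample rates gives $\log T$. Third, we show that every policy is matched up to a constant factor by an exploration-free policy, at all parameters and horizons simultaneously.

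These results are statistical. Our policy is not computationally efficient.

### 1.1 Related works

For sparse pricing, Javanmard and Nazerzadeh (2019) prove an upper bound $O(s\log d\log T)$ and a lower bound that is additive in the two logarithms. Sparse linear bandits with general margin exponents are studied by Li, Yang and Narisetty (2021) and Lee, Hwang and Oh (2025).

The closest work is Liu and Song (2025), who stress that fixed-sample and cumulative minimaxity differ. They establish the rate $s(\log d+\log T)$ for sequential sparse regression with Gaussian design and noise. For bandits with arm-specific parameters, which our model does not cover, they attain it up to a factor $\log s$ using forced exploration. The additive sparse rate is thus their finding. In our setting it corresponds to one set and one exponent in (1).

Greedy policies are analyzed by Bastani, Bayati and Khosravi (2021). Slivkins, Xu and Zuo (2025) characterize their asymptotic success or failure in structured bandits. Raghavan et al. (2020) show that greedy play nearly matches every policy in Bayesian regret for smoothed linear bandits. Our Theorem 4.3 is a pointwise statement of the same kind.

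For a fixed sample size, local entropy determines minimax regression rates over star-shaped classes (Prasadan and Neykov, 2024); Li and Neykov (2026) treat heavy tails. The entropy expression we obtain at $\alpha=2$ is familiar from cumulative logarithmic loss (Haussler and Opper, 1997; Yang and Barron, 1999; Mourtada, 2023). Majorizing measures are due to Fernique and Talagrand (see Talagrand, 2021), and Zadik (2026) relates them to integrated Bayes risks in Gaussian models. We know of no earlier characterization of cumulative regret for all $\Theta$ and $\alpha$.

Our estimator combines existing ideas. Selection by pairwise tests follows Birgé (2006), and the influence function is that of Catoni (2012). Ratios of prior masses govern posterior contraction in Ghosal, Ghosh and van der Vaart (2000) and Birgé (2015), and Baraud (2024) couples them with robust tests. Our lower bound is a local relative of the small-ball Bayes risk bounds of Chen, Guntuboyina and Zhang (2016).

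## 2 Stochastic Structured Bandits

The unknown parameter $\beta$ belongs to a known compact metric space $(\Theta,\rho)$ with at least two points and diameter at most $2$. In all examples, $\Theta$ lies in the unit ball of $\mathbb R^d$ and $\rho$ is the Euclidean distance.

At time $t$ the agent sees a context $x_t$, chooses an action $a_t$, and observes

$$
y_t=f_\beta(a_t,x_t)+\varepsilon_t .
$$

The expected reward is $r_\beta(a_t,x_t)$. The functions $f$ and $r$ are known and measurable, and $f_b(a,x)$ is continuous in $b$. Li et al. (2020) treat the case where both depend on $\beta$ through $x^\top\beta$.

The contexts have a common law that does not depend on $\beta$. Each $x_t$ is independent of the history $\mathcal H_{t-1}$, which includes any random seed used by the agent.

A *rule* $\phi$ maps contexts to actions. For each $b\in\Theta$, fix a measurable *greedy rule* $\phi_b(x)\in\arg\max_a r_b(a,x)$. A policy $\pi$ chooses a rule $\phi_t$ from $\mathcal H_{t-1}$. Its regret is

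$$
\mathrm{Reg}_\pi(T,\beta)=\sum_{t=1}^T\mathbb E_\beta\,\ell(\phi_t,\beta),\qquad
\ell(\phi,\beta)=\mathbb E_x\big[r_\beta(\phi_\beta(x),x)-r_\beta(\phi(x),x)\big].
$$

The policy is *exploration-free* if it always plays the greedy rule of a non-randomized estimate of $\beta$. We use three examples.

**Dynamic pricing.** The action is a price $a\in[0,\bar a]$. The mean demand is $f_b(a,x)=g(x^\top b-a)$, where $g(v)=1/(1+e^{-v})$, and the revenue is $r_b=af_b$.

**Stochastic contextual bandits.** The context consists of vectors $x^{(1)},\dots,x^{(K)}$ with $K\ge2$, and $f_b(a,x)=r_b(a,x)=b^\top x^{(a)}$.

**Tracking.** The action $a\in\mathbb R$ is meant to offset a disturbance. Here $f_b(a,x)=x^\top b-a$ and $r_b=-|f_b|^\alpha$.

### 2.1 Conditions for the existence of exploration-free algorithms

Let $\sigma>0$ be the noise level.

**Definition 2.1 (Uniformly informative).** The actions are uniformly informative with constants $0<\mu\le1\le\Lambda$ if the following holds for every greedy rule $\phi$ and all $b,b'\in\Theta$. The difference $\Delta=(f_b-f_{b'})(\phi(x),x)/\sigma$ satisfies

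$$
\mathbb E_x\min(\Delta^2,1)\ge\mu\rho(b,b')^2,\qquad\text{and}\qquad \mathbb E_x\Delta^2\le\Lambda\rho(b,b')^2\ \text{ if }\rho(b,b')\le1. \tag{2}
$$

The first inequality is a population analogue of the restricted strong convexity used by Li et al. (2020). The second corresponds to the upper eigenvalue bound in their minimax class $c_1I\preceq\Sigma\preceq c_2I$. Their Theorem 4.1 does not list this bound or compactness among its assumptions. On the other hand, we need neither bounded contexts nor sub-Gaussian noise.

## 3 An exploration-free algorithm

Let $M=2^m$ be the smallest power of two with $M\ge16\sqrt{\Lambda/\mu}$. Set $\delta_k=2^{-k}$ and $u_k=\delta_k/M$ for $k\ge0$. Write $[z]$ for $z$ clipped to $[-1,1]$, and let $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$.

After $n$ rounds, the evidence for $\theta'$ against $\theta$ is

$$
S_n(\theta',\theta)=\sum_{t=1}^n\psi\Big(\frac16\Big[\frac{f_{\theta'}-f_\theta}{\sigma}\Big]\,\frac{y_t-(f_{\theta'}+f_\theta)/2}{\sigma}\Big),
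$$

with the functions evaluated at $(a_t,x_t)$. This statistic is antisymmetric. The algorithm compares two candidates by averaging it over small neighborhoods of each.

**Algorithm 1: Greedy multiscale tournament**

*Input:* finite sets $F_n\subset\Theta$, and Borel probability measures $\nu_{n,k}$ on $\Theta$ whose supports contain $F_n$, for $n,k\ge0$.

For $n=0,1,2,\dots$:

1. For distinct $b,b'\in F_n$, find $k$ with $\delta_k<\rho(b,b')\le2\delta_k$. Put $\nu=\nu_{n,k}$, and let $\nu^b$ be $\nu$ conditioned on $B(b,u_k)$. Say that $b'$ *challenges* $b$ if
$$
\iint S_n(\theta',\theta)\,\nu^{b'}(d\theta')\,\nu^b(d\theta)\ \ge\ \log\frac{\nu(B(b,u_k))}{\nu(B(b',u_k))}.
$$
2. Let $\mathrm{rad}(b)$ be the largest distance from $b$ to a challenger, or $0$ if there is none. Let $\hat\beta_n$ minimize $\mathrm{rad}$ over $F_n$, breaking ties in a fixed order.
3. Observe $x_{n+1}$ and play $a_{n+1}=\phi_{\hat\beta_n}(x_{n+1})$.

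We denote this policy by $\hat\pi$. Its inputs are fixed before any data arrive, and are constructed in Section 6.

## 4 Regret analysis

**Condition 4.1 (Finite variance).** $\mathbb E[\varepsilon_t\mid\mathcal H_{t-1},x_t]=0$ and $\mathbb E[\varepsilon_t^2\mid\mathcal H_{t-1},x_t]\le\sigma^2$.

**Condition 4.2 (Informative actions).** The inequalities (2) hold.

**Condition 4.3 (Regret exponent).** For some $\alpha>0$ and $L>0$, $\ell(\phi_b,\beta)\le L\rho(b,\beta)^\alpha$ for all $b\in\Theta$.

**Theorem 4.1 (Regret analysis).** The inputs of Algorithm 1 can be chosen, depending only on $(\Theta,\rho,\alpha,\mu,\Lambda)$, so that under Conditions 4.1–4.3,

$$
\mathrm{Reg}_{\hat\pi}(T,\beta)\le CL\,\Gamma_T(\Theta)\qquad\text{for all }T\ge1 .
$$

The constant $C$ depends only on $\alpha,\mu,\Lambda$.

The logarithm in (1) is the information needed to halve the uncertainty at scale $\delta_k$. Each round supplies about $4^{-k}$ of it, and each round spent at that scale costs $2^{-\alpha k}$.

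To evaluate $\Gamma_T$, let $N(\delta)$ be the smallest number of $\delta$-balls covering $\Theta$. Let $e^{H_k}$ be the largest number of points in a ball $B(b,2\delta_k)$ of $\Theta$ with pairwise distances greater than $\delta_k/2$. Define

$$
g_k=\delta_k^\alpha\min\{T,(T\wedge4^k)H_k\},\qquad \Psi_T(\Theta)=\inf_{\delta>0}\{T\delta^2+\log N(\delta)\}.
$$

**Proposition 4.1.** The following hold with constants depending only on $\alpha$.

(a) $\max_kg_k\lesssim\Gamma_T\le\sum_kg_k$.

(b) If $\alpha=2$, then $\Gamma_T\asymp\Psi_T$.

(c) If $\alpha>2$, then, with the infimum taken over Borel probability measures,
$$
\sup_T\Gamma_T\asymp\inf_\nu\sup_{b\in\Theta}\int_0^2\delta^{\alpha-3}\log\frac1{\nu(B(b,\delta))}\,d\delta .
$$

(d) Let $\Theta=\{b:\|b\|_0\le s,\ \|b\|_2\le1\}$, with $1\le s\le d$, and let $h=s\log(ed/s)$. For $T\ge h$,
$$
\Gamma_T\asymp\begin{cases}h^{\alpha/2}T^{1-\alpha/2},&\alpha<2,\\ h+s\log(T/s),&\alpha=2,\\ h,&\alpha>2.\end{cases}
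$$

(e) Let $\alpha>2$ and $\Theta=\{b\in\mathbb R^d:\sum_i i^{2/(\alpha-2)}b_i^2\le1\}$. For $2\le T\le d$,
$$
\Gamma_T\asymp\begin{cases}(\log T)^{2-\alpha/2},&2<\alpha<4,\\ 1,&\alpha\ge4.\end{cases}
$$

Part (d) replaces the product of logarithms in Li et al. (2020) by a sum, replaces $\log d$ by $\log(ed/s)$, and adds the range $\alpha>2$.

In part (e), the classical estimation rate from $n$ observations is $n^{-1/\alpha}$. Summing its $\alpha$-th power gives $\log T$, while a single sample size yields only a constant lower bound. For $2<\alpha<4$, neither is the right answer.

### 4.1 Corollary for dynamic pricing

The lower bounds in the next two corollaries use Theorem 4.2 below.

**Corollary 4.1.** Let $\Theta$ be any compact subset of the unit ball. Assume Condition 4.1, and suppose that $\mathbb E(x^\top u)^2\ge c_1>0$ and $\mathbb E(x^\top u)^4\le c_2$ for all unit vectors $u$. Then
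$$
\mathrm{Reg}_{\hat\pi}(T,\beta)\le C\,\Psi_T(\Theta).
$$
Suppose further that demands are Bernoulli or have $N(0,\sigma^2)$ errors, and that $\bar a$ exceeds a constant depending on $c_1,c_2$. Then every policy has worst-case regret at least $c\,\Psi_T(\Theta)$. The constants depend only on $c_1,c_2,\bar a,\sigma$.

### 4.2 Corollary for contextual bandits

**Corollary 4.2.** (i) Let the arms be independent $N(0,I_d)$ vectors, let the errors be $N(0,\sigma^2)$, and let $\Theta$ be any compact subset of the unit sphere. The minimax regret is of order $\Psi_T(\Theta)$, and $\hat\pi$ attains it.

(ii) Assume Condition 4.1. Suppose that for some $p\ge2$ and $\gamma\ge0$, and for all arms $a$, unit vectors $u$ and $z>0$,
$$
\mathbb P(|u^\top x^{(a)}|\le z)\le c_1z,\qquad \mathbb E|u^\top x^{(a)}|^p\le c_2,\qquad \mathbb P(\mathrm{gap}\le z)\le c_3z^\gamma,
$$
where $\mathrm{gap}$ is the difference between the two largest mean rewards. Then $\mathrm{Reg}_{\hat\pi}(T,\beta)\le C\Gamma_T(\Theta)$ with $\alpha=p(1+\gamma)/(p+\gamma)$.

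The constants depend on $K$, $\sigma$ and the constants in the assumptions, but not on $d$, $\Theta$ or $T$.

### 4.3 Corollary for unknown sparsity

The policy of Li et al. (2020) uses none of $s$, $\alpha$ and $T$. A suitable choice of inputs keeps this property and also covers approximately sparse parameters.

**Corollary 4.3.** Let $\Theta$ be a compact subset of the unit ball of $\mathbb R^d$, $d\ge2$. There are inputs, depending only on $(\Theta,\mu,\Lambda)$, for which Conditions 4.1–4.3 imply
$$
\mathrm{Reg}_{\hat\pi}(T,\beta)\le CL\begin{cases}\log(eT)+\sum_{i=1}^d\min\{T\beta_i^2,\log(dT)\},&\alpha=2,\\ (s\log d)^{\alpha/2}T^{1-\alpha/2},&\alpha<2,\end{cases}
$$
where $s=\max(1,\|\beta\|_0)$ and $C$ depends only on $\alpha,\mu,\Lambda$.

### 4.4 Minimax optimality

A lower bound requires converses to the preceding conditions.

**Condition 4.4 (Bounded information).** Given the past and $(a_t,x_t)$, the response has a law $P_\beta(\cdot\mid a_t,x_t)$. For some $\kappa\ge1$, every rule $\phi$ and all $b,b'$,
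$$
\mathbb E_x\,\mathrm{KL}\big(P_b(\cdot\mid\phi(x),x)\,\|\,P_{b'}(\cdot\mid\phi(x),x)\big)\le\kappa\rho(b,b')^2 .
$$

**Condition 4.5 (Separation).** For some $L_0>0$, $\ell(\phi,b)+\ell(\phi,b')\ge L_0\rho(b,b')^\alpha$ for every rule $\phi$ and all $b,b'$.

**Theorem 4.2 (Lower bound on the regret).** Under Conditions 4.4 and 4.5, for every $T\ge1$,
$$
\inf_\pi\sup_{\beta\in\Theta}\mathrm{Reg}_\pi(T,\beta)\ge cL_0\,\Gamma_T(\Theta),
$$
where $c>0$ depends only on $\alpha$ and $\kappa$.

Thus $\Gamma_T$ is the minimax rate of each model that satisfies all five conditions on $\Theta$. For $\alpha>2$, such a model has bounded minimax regret exactly when the quantity in Proposition 4.1(c) is finite.

**Remark 1.** Every exponent and every compact subset of the unit ball occurs in such a model. Consider tracking with $N(0,I_d)$ contexts and $N(0,1)$ errors. Then $\Delta\sim N(0,\|b-b'\|_2^2)$, which gives Conditions 4.2 and 4.4. Condition 4.3 holds with equality. Condition 4.5 follows from $|a-z|^\alpha+|a-z'|^\alpha\ge2^{-\alpha}|z-z'|^\alpha$.

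Minimax optimality leaves open whether exploration helps at particular parameters. The next result limits any such gain to a constant factor.

**Theorem 4.3 (Pointwise domination).** Fix a model satisfying Conditions 4.1–4.5 for all $\beta\in\Theta$. For every policy $\pi$ and every $\zeta>0$, there are inputs for Algorithm 1 such that
$$
\mathrm{Reg}_{\hat\pi}(T,\beta)\le C\frac L{L_0}\mathrm{Reg}_\pi(T,\beta)+\zeta\qquad\text{for all }T\ge1\text{ and }\beta\in\Theta .
$$
The constant $C$ depends only on $\alpha,\mu,\Lambda,\kappa$.

## 5 Summary

Under Conditions 4.1–4.5, the minimax regret of a structured bandit is determined up to constants by the metric space $\Theta$, the exponent $\alpha$ and the horizon. Exploration-free policies attain this rate and match any competitor pointwise up to a constant. Our construction uses fine nets and a fixed-point theorem, so efficient implementations for particular structures remain open. So does adaptation to $\alpha$ for a general $\Theta$.

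## 6 Proof

For a probability measure $\nu$ and a point $b$ in its support, write

$$
D_k(\nu,b)=\log\frac{\nu(B(b,2\delta_k))}{\nu(B(b,\delta_k))},\qquad
G_T(\nu,b)=\sum_{k\ge0}\delta_k^\alpha\min\{T,(T\wedge4^k)D_k(\nu,b)\},
$$

and set $D_{-1}=0$. Let $\mathbb E_\nu$ denote averaging over $b\sim\nu$, so that $\Gamma_T=\sup_\nu\mathbb E_\nu G_T$. The sequence $\Gamma_T$ is positive, finite and nondecreasing. Also define

$$
q_\nu(b;u,v)=\frac{\nu(B(b,v))}{\nu(B(b,u))}-1,\qquad
p_{n,k}(\nu,b)=\min\big\{1,\ q_\nu(b;u_k/2,4\delta_k)\,e^{-\mu n\delta_k^2/80}\big\}.
$$

We use two elementary facts. First, $z\mapsto\min(T,z)$ is subadditive. Hence, for every integer $l\ge0$,

$$
\sum_{k\ge0}\delta_k^\alpha\min\Big\{T,(T\wedge4^k)\sum_{j=k-1}^{k+l}D_j\Big\}\le4(l+2)2^{\alpha l}\,G_T. \tag{3}
$$

Second, let $\nu$ be finitely supported and let $U\subset\operatorname{supp}\nu$ have diameter at most $u$. Since $U\subset B(b,u)$ for each $b\in U$,

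$$
\sum_{b\in U}\frac{\nu(b)}{\nu(B(b,u))}\le1. \tag{4}
$$

**Lemma 6.1.** Assume Conditions 4.1 and 4.2. If $\rho(\theta,\beta)\le1$, then under Algorithm 1,
$$
\mathbb Ee^{S_n(\theta',\theta)}\le\exp\big\{-n\big(\mu\rho(\theta,\theta')^2/48-\Lambda\rho(\theta,\beta)^2/5\big)\big\}.
$$

*Proof.* Rescale so that $\sigma=1$. In one round, put $\Delta=f_{\theta'}-f_\theta$, $v=[\Delta]$ and $w=f_\theta-f_\beta$. The summand of $S_n$ is $\psi(Z/6)$, where
$$
Z=v(\varepsilon-w-\Delta/2)\le Z':=v(\varepsilon-w-v/2),
$$
because $v\Delta\ge v^2$. Conditionally on the past and the context, and using $|v|\le1$,
$$
\mathbb EZ'=-vw-\frac{v^2}2\le w^2-\frac{v^2}4,\qquad \mathbb EZ'^2\le v^2\{1+(w+v/2)^2\}\le\frac32v^2+2w^2 .
$$
The function $\psi$ is increasing, and $e^{\psi(z)}\le1+z+z^2/2$ for all real $z$. The conditional mean of $e^{\psi(Z/6)}$ is therefore at most
$$
1+\frac{\mathbb EZ'}6+\frac{\mathbb EZ'^2}{72}\le1-\frac{v^2}{48}+\frac{w^2}5 .
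$$
The rule in use is greedy and is determined by the past. Average over the context using (2), apply $1+z\le e^z$, and iterate over the rounds. ∎

**Lemma 6.2.** Assume Conditions 4.1 and 4.2. Let $F_n$ be an $\eta$-net of $\Theta$. Let $\beta_0$ belong to the support of every $\nu_{n,k}$, $k\ge0$, and satisfy $\rho(\beta_0,\beta)\le\eta$. Then
$$
\mathbb E\rho(\hat\beta_n,\beta)^\alpha\le3^\alpha\sum_{k\ge0}\delta_k^\alpha\,p_{n,k}(\nu_{n,k},\beta_0)+(5M\eta)^\alpha .
$$

*Proof.* Choose $\bar\beta\in F_n$ within $\eta$ of $\beta_0$. Of any two distinct candidates, at least one challenges the other, by antisymmetry. Hence
$$
\rho(\hat\beta_n,\bar\beta)\le\max\{\mathrm{rad}(\hat\beta_n),\mathrm{rad}(\bar\beta)\}=\mathrm{rad}(\bar\beta).
$$
For $k$ with $u_k\ge2\eta$, let $E_k$ be the event that $\delta_k<\mathrm{rad}(\bar\beta)\le2\delta_k$. On $E_k$ we have $\rho(\hat\beta_n,\beta)\le3\delta_k$. If no such event occurs, then $\rho(\hat\beta_n,\beta)\le4M\eta+2\eta\le5M\eta$. It remains to bound $\mathbb P(E_k)$.

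Write $\nu=\nu_{n,k}$ and $A=\{\theta':\delta_k-u_k<\rho(\theta',\bar\beta)\le2\delta_k+u_k\}$. On $E_k$, some $b'$ challenges $\bar\beta$ at scale $k$, and $B(b',u_k)\subset A$. Jensen's inequality then gives
$$
\nu(B(\bar\beta,u_k))\le\nu(B(b',u_k))\iint e^{S_n}\,d\nu^{b'}d\nu^{\bar\beta}\le\int_A\int e^{S_n(\theta',\theta)}\,\nu^{\bar\beta}(d\theta)\,\nu(d\theta').
$$
The last expression does not involve $b'$. Within it, $\rho(\theta,\theta')\ge\delta_k-2u_k\ge7\delta_k/8$ and $\rho(\theta,\beta)\le2u_k\le1$. By the choice of $M$,
$$
\frac{\mu(7\delta_k/8)^2}{48}-\frac{4\Lambda u_k^2}5\ge\mu\delta_k^2\Big(\frac{49}{3072}-\frac1{320}\Big)\ge\frac{\mu\delta_k^2}{80}.
$$
Markov's inequality and Lemma 6.1 yield
$$
\mathbb P(E_k)\le\frac{\nu(A)}{\nu(B(\bar\beta,u_k))}\,e^{-\mu n\delta_k^2/80}.
$$
Finally, $B(\beta_0,u_k/2)\subset B(\bar\beta,u_k)$ and $A\subset B(\beta_0,4\delta_k)\setminus B(\beta_0,u_k/2)$. Thus $\mathbb P(E_k)\le p_{n,k}(\nu,\beta_0)$. ∎

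**Lemma 6.3.** For $q\ge0$ and $\lambda>0$, put
$$
D=\log(1+q),\qquad W=\sum_{n=0}^{T-1}\min\{1,qe^{-\lambda n}\},\qquad V=\min\{T,(T\wedge\lambda^{-1})D\}.
$$
Then $W\ge V/8$. If $\lambda\le1$, then also $W\le4V$.

*Proof.* We use $z/(1+z)\le\min(1,z)\le2z/(1+z)$ for $z\ge0$. Each summand is at most $\min(1,2D)$. Comparison with an integral also gives $W\le2D+2D/\lambda$. These bounds prove the second claim.

For the first, put $w=\lambda T$, so that $\lambda V=\min\{w,D,wD\}$. Then
$$
\lambda W\ge\lambda\int_0^T\frac{qe^{-\lambda z}}{1+qe^{-\lambda z}}\,dz=-\log\{1-(1-e^{-D})(1-e^{-w})\}.
$$
If $w\wedge D\ge2$, the right side is at least $-\log(e^{-D}+e^{-w})\ge(w\wedge D)/2$. Otherwise $\lambda V<2$, and the right side is at least $(D\wedge1)(w\wedge1)/4=\min(1,\lambda V)/4\ge\lambda V/8$. ∎

We have $\log\{1+q_\nu(b;u_k/2,4\delta_k)\}=\sum_{j=k-1}^{k+m+1}D_j(\nu,b)$. Lemma 6.3 and (3) therefore imply

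$$
\sum_{n<T}\sum_{k\ge0}\delta_k^\alpha\,p_{n,k}(\nu,b)\le C\,G_T(\nu,b). \tag{5}
$$

The next lemma turns an average bound into a pointwise one. Its proof uses the map of Nash (1951). Mendel and Naor (2013) use a related fixed-point argument for majorizing measures.

**Lemma 6.4.** Let $F$ be finite. Let $\Phi(\nu,b)$, $b\in F$, be bounded and continuous on the probability measures $\nu$ with support $F$. Suppose $\mathbb E_\nu\Phi(\nu,b)\le0$ for all such $\nu$. Then for every $\eta>0$, one of these measures satisfies $\max_b\Phi(\nu,b)\le\eta$.

*Proof.* Fix $\tau\in(0,1)$. For a probability vector $w$ on $F$, define
$$
\nu_w=(1-\tau)w+\tau\,\mathrm{Unif}(F),\qquad\bar\Phi=\sum_bw_b\Phi(\nu_w,b),\qquad z_b=(\Phi(\nu_w,b)-\bar\Phi)_+ .
$$
By Brouwer's theorem, the continuous map $w\mapsto(w+z)/(1+\sum_bz_b)$ has a fixed point. At that point $z_b=w_b\sum_{b'}z_{b'}$ for all $b$. Some $b$ with $w_b>0$ has $\Phi(\nu_w,b)\le\bar\Phi$, so $z=0$.

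Hence $\max_b\Phi(\nu_w,b)\le\bar\Phi$. The hypothesis applied to $\nu_w$ gives $\bar\Phi\le\tau\sup|\Phi|/(1-\tau)$. Take $\tau$ small. ∎

Apply the lemma to $\Phi=G_T-\Gamma_T$. For every $T$ and every finite $F\subset\Theta$, we obtain a measure $\nu$ with support $F$ and

$$
\max_{b\in F}G_T(\nu,b)\le2\Gamma_T. \tag{6}
$$

**Lemma 6.5.** If $\Gamma_\infty:=\sup_T\Gamma_T<\infty$, there is a measure $\nu$ with support $\Theta$ such that $G_T(\nu,b)\le C_\alpha\Gamma_\infty$ for all $T$ and $b$.

*Proof.* For each integer $i\ge1$, take $\nu_i$ satisfying (6) with horizon $i$ on a $1/i$-net. Since $\Theta$ is compact, we may pass to a subsequence converging weakly to some $\nu$. Fix $b\in\Theta$ and points $b_i\in\operatorname{supp}\nu_i$ converging to $b$. The portmanteau theorem gives
$$
\nu(B(b,\delta_k))\ge\limsup_i\nu_i(B(b_i,\delta_k/2)),\qquad \nu(B(b,2\delta_k))\le\liminf_i\nu_i(B(b_i,4\delta_k)).
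$$
For fixed $j$ and large $i$, (6) forces $D_j(\nu_i,b_i)\le2^{\alpha j+1}\Gamma_\infty$. Since $\nu_i(B(b_i,\delta_k/2))=\exp\{-\sum_{j\le k+1}D_j(\nu_i,b_i)\}$, the first inequality shows that $b\in\operatorname{supp}\nu$.

The two inequalities together give
$$
D_k(\nu,b)\le\liminf_i\,(D_{k-1}+D_k+D_{k+1})(\nu_i,b_i).
$$
By Fatou's lemma and (3), $G_T(\nu,b)\le C_\alpha\liminf_iG_T(\nu_i,b_i)$. For $i\ge T$ we have $G_T(\nu_i,b_i)\le G_i(\nu_i,b_i)\le2\Gamma_\infty$. ∎

**Proof of Theorem 4.1.** Choose a decreasing positive sequence $\eta_n$ with $\sum_n(5M\eta_n)^\alpha\le\Gamma_1$. Divide the rounds into the intervals
$$
I_j=\{t:2^j\Gamma_1\le\Gamma_t<2^{j+1}\Gamma_1\},\qquad j\ge0,
$$
ignoring empty ones.

Suppose $I_j$ has a last element $T_j$. For all $n$ with $n+1\in I_j$, use one $\eta_{T_j}$-net as $F_n$. Let every $\nu_{n,k}$ be the measure given by (6) for this net and horizon $T_j$. Apply Lemma 6.2 with $\beta_0$ the net point closest to $\beta$.

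If $I_j$ is infinite, then $\Gamma_\infty\le2^{j+1}\Gamma_1$. In this case use any $\eta_n$-nets, the measure of Lemma 6.5, and $\beta_0=\beta$.

In both cases, Condition 4.3 and (5) bound the regret incurred in $I_j$ by $CL2^j\Gamma_1$, apart from the terms $L(5M\eta_n)^\alpha$. Those terms total at most $L\Gamma_1$. Only intervals with $2^j\Gamma_1\le\Gamma_T$ meet $\{1,\dots,T\}$. Summing the geometric series completes the proof. ∎

### 6.1 Proof of Proposition 4.1

**(a)** A maximal packing divides each ball $B(b',2\delta_k)$ into at most $e^{H_k}$ sets of diameter at most $\delta_k$. By (4),
$$
\mathbb E_\nu e^{D_k}=\sum_{b'}\nu(b')\sum_{b\in B(b',2\delta_k)}\frac{\nu(b)}{\nu(B(b,\delta_k))}\le e^{H_k}. \tag{7}
$$
Jensen's inequality gives $\mathbb E_\nu D_k\le H_k$, and concavity of the minimum gives the upper bound.

For the lower bound, let $\nu$ be uniform on a packing that attains $H_k$. Its pairwise distances lie in $(\delta_k/2,4\delta_k]$, so $D_{k-1}+D_k+D_{k+1}=H_k$ on its support. Now apply (3).

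**(b)** Fix $\delta>0$. The scales with $\delta_k<2\delta$ contribute at most $16T\delta^2/3$ to $G_T$. The others contribute at most
$$
\sum_{k:\,\delta_k\ge2\delta}D_k\le\log\frac1{\nu(B(b,2\delta))}.
$$
By (4), $\mathbb E_\nu[1/\nu(B(b,2\delta))]\le N(\delta)$. Jensen's inequality gives $\Gamma_T\le16\Psi_T/3$.

Conversely, suppose $\Psi_T>0$, and put $\delta^2=\Psi_T/(2T)$ and $w=\Psi_T/8$. Then $\log N(\delta)\ge4w$, and in particular $N(\delta)\ge2$. Let $\nu$ be uniform on a maximal set with pairwise distances greater than $\delta$. On this set $\sum_kD_k\ge\log N(\delta)$, and $D_k=0$ unless $T\delta_k^2>w$. By subadditivity,
$$
G_T\ge\min\{w,(w\wedge1)\log N(\delta)\}\ge w\log2 .
$$

**(c)** Put $p=\alpha-2$ and $l_k(\nu,b)=-\log\nu(B(b,\delta_k))$. The integral in the statement is comparable to $\sum_k\delta_k^pl_k$. On the support of $\nu$ we have $l_k=\sum_{j\le k}D_j$, so
$$
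\sup_TG_T=\sum_k\delta_k^pD_k=(1-2^{-p})\sum_k\delta_k^pl_k .
$$
Lemma 6.5 now bounds the infimum in the statement by $C\Gamma_\infty$.

Conversely, let $\nu$ be finitely supported and let $\nu'$ be arbitrary. Integrating (4) over the sets $B(z,\delta_{k+1})\cap\operatorname{supp}\nu$, with $z\sim\nu'$, gives
$$
\mathbb E_\nu\frac{\nu'(B(b,\delta_{k+1}))}{\nu(B(b,\delta_k))}\le1 .
$$
Hence $\mathbb E_\nu l_k(\nu,b)\le\mathbb E_\nu l_{k+1}(\nu',b)$. Multiply by $\delta_k^p$, sum over $k$, and bound the average on the right by a supremum over $b$.

**(d)** We first show that $H_k\asymp h$ for all $k$. Volume comparison gives $2^s\le e^{H_k}\le\binom ds9^s$, which suffices when $d<4s$.

For $d\ge4s$, Lemma 4.10 of Massart (2007) provides at least $\exp\{0.233\,s\log(d/s)\}$ binary vectors of weight $s$ with pairwise Hamming distances greater than $s/2$. Multiplying them by $\delta_k/\sqrt s$ proves $H_k\gtrsim h$.

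Thus $g_k\asymp\delta_k^\alpha\min(T,4^kh)$. For $\alpha\ne2$, both the maximum and the sum in (a) have the stated order.

For $\alpha=2$, use (b) and $\delta^{-s}\le N(\delta)\le\binom ds(1+2/\delta)^s$. The choice $\delta^2=s/T$ gives the upper bound. For the lower bound, (a) gives $\Gamma_T\gtrsim h$, and $T\delta^2+s\log(1/\delta)\ge\frac s2\log(T/s)$ for every $\delta>0$.

**(e)** Put $p=\alpha-2$. Let $n_k(b)$ be the least $n\ge0$ with $\sum_{i>n}b_i^2\le\delta_k^2/16$. Covering the first $n$ coordinates divides the points of $B(b',2\delta_k)$ with $n_k(b)=n$ into at most $17^n$ sets of diameter at most $\delta_k$. As in (7), we get $\mathbb E_\nu[e^{D_k}34^{-n_k}]\le2$. Therefore
$$
\mathbb E_\nu D_k\le\log2+(\log34)\,\mathbb E_\nu n_k .
$$
The inequality $n_k(b)\ge i$ means that $\delta_k^2<16\sum_{j\ge i}b_j^2$. It follows that, for $b\in\Theta$,
$$
\sum_k\delta_k^2n_k(b)^{2/p}\le22\sum_i\{i^{2/p}-(i-1)^{2/p}\}\sum_{j\ge i}b_j^2=22\sum_jj^{2/p}b_j^2\le22 .
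$$
The scales $k>\log_2T$ contribute $O(1)$ to $G_T$. For the others, Hölder's inequality gives
$$
\sum_{k\le\log_2T}\delta_k^pn_k=\sum_{k\le\log_2T}(\delta_k^2n_k^{2/p})^{p/2}\lesssim(\log T)^{1-p/2}\qquad\text{if }p<2 .
$$
If $p\ge2$, this sum is at most $22^{p/2}$. This proves the upper bounds.

Part (a) gives $\Gamma_T\gtrsim1$, so it remains to treat $p<2$ and large $T$. Set $d_l=256^l$. Let $J$ be the largest integer with $J(2d_J)^{1+2/p}\le T$. Then $J\asymp\log T$ and $2d_J\le d$.

For $1\le l\le J$, put $v_l=(2d_l)^{-1/p}J^{-1/2}$. On the coordinates $d_l<i\le2d_l$, choose at least $2^{d_l}$ vectors of norm at most $v_l$ with pairwise distances greater than $v_l/2$. The product of these $J$ sets lies in $\Theta$. Let $\nu$ be uniform on it.

We have $v_{l+1}\le v_l/16$. Two points that first differ in block $l$ are therefore at a distance in $(v_l/2,3v_l]$. Consequently, the $D_k$ with $v_l/4<\delta_k<3v_l$ sum to at least $d_l\log2$, and these ranges of $k$ are disjoint. Since $d_lv_l^{-2}\le T$, subadditivity gives
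$$
G_T\gtrsim\sum_{l=1}^Jv_l^pd_l=\tfrac12J^{1-p/2}.\qquad∎
$$

### 6.2 Proof of Corollary 4.1

We verify the conditions of Theorems 4.1 and 4.2 with $\alpha=2$. The result then follows from Proposition 4.1(b).

Write $z=x^\top b$, $z'=x^\top b'$ and $\rho=\|b-b'\|_2$. Set $p_0=c_1^2/(4c_2)$ and $W=(4c_2/p_0)^{1/4}$. By the Paley–Zygmund and Markov inequalities, the event
$$
\mathcal E=\{(z-z')^2\ge c_1\rho^2/2,\ |z|\le W,\ |z'|\le W\}
$$
has probability at least $p_0/2$. The derivative $g'$ is bounded above everywhere and bounded away from zero on compact sets. This proves (2).

Let $R(a,z)=ag(z-a)$. Then $\partial_aR=g(z-a)\{1-w(a,z)\}$, where $w(a,z)=a\{1-g(z-a)\}$ and $\partial_aw\ge1-g(z-a)>0$. The maximizer $a^\circ(z)$ over $a\ge0$ solves $z=a+\log(a-1)$, and its derivative is $1-1/a^\circ\in(0,1)$. The optimal price $a^*=\min(a^\circ,\bar a)$ is thus 1-Lipschitz.

Since $a^*(z')$ is optimal at $z'$,
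$$
R(a^*(z),z)-R(a^*(z'),z)\le\int_{a^*(z')}^{a^*(z)}\!\int_{z'}^{z}\partial_a\partial_zR\ \le\ C(z-z')^2 .
$$
Taking expectations proves Condition 4.3.

For the lower bound, assume $\bar a\ge\max(2,W)$. On $[-W,W]$ we then have $a^*=a^\circ$, with derivative bounded away from zero. Also $|\partial_aR|\ge c|a-a^\circ(z)|$ for $a\in[0,\bar a]$ and $|z|\le W$. On $\mathcal E$, the regrets of any price $a$ under $b$ and $b'$ therefore sum to at least
$$
c\{(a-a^\circ(z))^2+(a-a^\circ(z'))^2\}\ge c'(z-z')^2\ge c''\rho^2 .
$$
This proves Condition 4.5. For both response laws the divergence is at most $C(z-z')^2$, which gives Condition 4.4. ∎

### 6.3 Proof of Corollary 4.2

For every rule, $\sigma|\Delta|$ lies between the minimum and the maximum over $a$ of $|(b-b')^\top x^{(a)}|$. Under (ii), the minimum exceeds $\|b-b'\|_2/(2Kc_1)$ with probability at least $1/2$. The maximum has second moment at most $Kc_2^{2/p}\|b-b'\|_2^2$. Hence (2) holds. The same argument applies to Gaussian arms.

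(i) Let $m_K>0$ be the expected maximum of $K$ independent standard normal variables. The arm selected by $\phi_b$ has mean $m_Kb$, so $\ell(\phi_b,\beta)=m_K\|b-\beta\|_2^2/2$. For any rule,
$$
\ell(\phi,b)+\ell(\phi,b')\ge2m_K-\mathbb E\max_a(b+b')^\top x^{(a)}=m_K(2-\|b+b'\|_2)\ge\frac{m_K}4\|b-b'\|_2^2 .
$$
The divergence in Condition 4.4 equals $\mathbb E\Delta^2/2$. All five conditions thus hold with $\alpha=2$.

(ii) The one-round regret of $\phi_b$ is at most $V=2\max_a|(b-\beta)^\top x^{(a)}|$. When positive, it is at least the gap. For every $z>0$,
$$
\ell(\phi_b,\beta)\le z\,\mathbb P(\mathrm{gap}\le z)+z^{1-p}\,\mathbb EV^p\le c_3z^{1+\gamma}+Cz^{1-p}\|b-\beta\|_2^p .
$$
Take $z=\|b-\beta\|_2^{p/(p+\gamma)}$ and apply Theorem 4.1. ∎

### 6.4 Proof of Theorem 4.2 (lower bound)

**Lemma 6.6.** Let $\nu$ have finite support $F$, and let $0<u<v$. Let $(P_b)_{b\in F}$ satisfy $\mathrm{KL}(P_b\|P_{b'})\le J$ whenever $\rho(b,b')\le v$. For any estimator $\tilde\beta$, the error probabilities $e(b)=P_b\{\rho(\tilde\beta,b)>u/2\}$ satisfy
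$$
\mathbb E_\nu\min\{1,\ q_\nu(b;u,v)e^{-2J}\}\le6\,\mathbb E_\nu e(b).
$$

*Proof.* Let $A_b=\{\rho(\tilde\beta,b)\le u/2\}$. The set of $b$ for which $A_b$ occurs has diameter at most $u$. For fixed $b'$, the random variable
$$
\sum_{b:\,u<\rho(b,b')\le v}\frac{\nu(b)}{\nu(B(b,u))}\mathbf 1_{A_b}
$$
is therefore at most $1$ by (4), and it vanishes on $A_{b'}$. Its mean under $P_{b'}$ is at most $e(b')$.

Suppose $e(b)\le1/2$ and $\rho(b,b')\le v$. Data processing gives $J\ge\frac12\log\{1/P_{b'}(A_b)\}-\log2$, that is, $P_{b'}(A_b)\ge e^{-2J}/4$. Averaging the preceding bound over $b'\sim\nu$, we obtain
$$
\mathbb E_\nu e(b)\ge\frac14\sum_{b:\,e(b)\le1/2}\nu(b)\,q_\nu(b;u,v)\,e^{-2J}.
$$
The remaining points have total mass at most $2\mathbb E_\nu e(b)$. Adding the two contributions proves the lemma. ∎

**Proof of Theorem 4.2.** Fix a policy and a measure $\nu$ with finite support $F$. By the chain rule and Condition 4.4, the laws of $\mathcal H_n$ under $b$ and $b'$ have divergence at most $\kappa n\rho(b,b')^2$.

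Let $\tilde\beta_n$ minimize $\ell(\phi_{n+1},\cdot)$ over $F$. This is a function of $\mathcal H_n$. For $b\in F$, Condition 4.5 gives
$$
\ell(\phi_{n+1},b)\ge\frac{L_0}2\rho(\tilde\beta_n,b)^\alpha\ge cL_0\sum_{k\ge0}\delta_k^\alpha\,\mathbf 1\{\rho(\tilde\beta_n,b)>\delta_k/2\}. \tag{8}
$$
Apply Lemma 6.6 with $u=\delta_k$, $v=2\delta_k$ and $J=4\kappa n\delta_k^2$. Then sum over $n$ using Lemma 6.3:
$$
\mathbb E_\nu\mathrm{Reg}_\pi(T,b)\ge cL_0\,\mathbb E_\nu\sum_k\delta_k^\alpha\sum_{n<T}\min\{1,(e^{D_k}-1)e^{-8\kappa n\delta_k^2}\}\ge c'L_0\,\mathbb E_\nu G_T .
$$
Take the supremum over $\nu$. ∎

### 6.5 Proofs of Theorem 4.3 and Corollary 4.3

**Lemma 6.7.** Let $R_j:\Theta\to[0,\infty]$ for $j\ge0$. Suppose that for each $j$ and each finite $F\subset\Theta$, there are laws $(P_b)_{b\in F}$ and an estimator $\tilde\beta$ with
$$
\mathrm{KL}(P_b\|P_{b'})\le\kappa j\rho(b,b')^2,\qquad\mathbb E_b\rho(\tilde\beta,b)^\alpha\le R_j(b)\qquad(b,b'\in F).
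$$
Put $A=\lceil2560\kappa/\mu\rceil$. For any positive sequence $\zeta_n$, there are inputs such that Conditions 4.1 and 4.2 imply
$$
\mathbb E\rho(\hat\beta_n,\beta)^\alpha\le CR_{\lfloor n/A\rfloor}(\beta)+\zeta_n\qquad\text{for all }n\text{ and }\beta .
$$

*Proof.* Fix $n$, put $j=\lfloor n/A\rfloor$, and let $\eta>0$. Partition $\Theta$ into finitely many cells of diameter at most $\eta$. In each cell choose a point at which $R_j$ is at most its infimum over the cell plus $\eta$. These points form $F_n$.

Take the laws and estimator for $(j,F_n)$, and set $e_k(b)=P_b\{\rho(\tilde\beta,b)>u_k/4\}$. Lemma 6.6 applies with $u=u_k/2$, $v=4\delta_k$ and $J=\mu n\delta_k^2/160$, since $J\ge16\kappa j\delta_k^2$. It gives
$$
\mathbb E_\nu\{p_{n,k}(\nu,b)-6e_k(b)\}\le0
$$
for every $\nu$ with support $F_n$. By Lemma 6.4, we can choose $\nu_{n,k}$ so that $p_{n,k}(\nu_{n,k},b)\le6e_k(b)+\eta$ on $F_n$.

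Let $\beta_0$ be the chosen point in the cell of $\beta$. Summing a geometric series,
$$
\sum_k\delta_k^\alpha e_k(\beta_0)\le C\,\mathbb E_{\beta_0}\rho(\tilde\beta,\beta_0)^\alpha\le C\{R_j(\beta)+\eta\}.
$$
Lemma 6.2 now gives the bound $CR_j(\beta)+C(\eta+\eta^\alpha)$. Take $\eta$ small. ∎

**Proof of Theorem 4.3.** Use the laws of $\mathcal H_j$ under $\pi$. By the first inequality in (8), Lemma 6.7 applies with $R_j(b)=(2/L_0)\mathbb E_b\ell(\phi_{j+1},b)$. Choose $\zeta_n$ with $L\sum_n\zeta_n\le\zeta$. The result follows from Condition 4.3 and $\sum_{n<T}R_{\lfloor n/A\rfloor}\le A\sum_{j<T}R_j$. ∎

**Proof of Corollary 4.3.** We apply Lemma 6.7 with exponent $2$, $\kappa=1$ and $P_b=N(b,I_d/j)$. For $j=0$ we use no data and take $R_0=4$.

For $j\ge1$, hard-threshold each coordinate at $\lambda/\sqrt j$, where $\lambda=4\sqrt{\log d}$, and then move to the closest point of $F$. The second step at most doubles the error. The risk calculation is the standard one (Donoho and Johnstone, 1994).

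With $\theta=\sqrt j\,b_i$ and $\xi\sim N(0,1)$, the thresholding risk of coordinate $i$ is $j^{-1}$ times
$$
\mathbb E\,\xi^2\mathbf 1\{|\theta+\xi|>\lambda\}+\theta^2\,\mathbb P(|\theta+\xi|\le\lambda).
$$
We bound this quantity in three ranges.

- If $|\theta|\le1$, it is at most $\mathbb E\xi^2\mathbf 1\{|\xi|>\lambda/2\}+\theta^2\le\sqrt6/d+\theta^2$, by Cauchy–Schwarz.
- If $1<|\theta|\le2\lambda$, it is at most $2\theta^2$.
- If $|\theta|>2\lambda$, it is at most $1+2\theta^2e^{-\theta^2/8}\le7$.

We may therefore take
$$
R_j(b)=28\Big\{\frac1j+\sum_i\Big(b_i^2\,\mathbf 1\{jb_i^2\le4\lambda^2\}+\frac1j\,\mathbf 1\{jb_i^2>4\lambda^2\}\Big)\Big\},
$$
and $\zeta_n=2^{-n}$.

As in Liu and Song (2025, Lemma 2), sum over $1\le j<T$ one coordinate at a time. The two terms for coordinate $i$ contribute at most $\min(Tb_i^2,4\lambda^2)$ and $\min\{Tb_i^2,\log(eT)\}$. This proves the case $\alpha=2$.

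The same inputs give $\mathbb E\|\hat\beta_n-\beta\|_2^2\le Cs\log d/(n+1)$. For $\alpha<2$, apply Jensen's inequality and sum over $n<T$. ∎
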